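# Limits of control variates after optimal Gaussian importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawai's adaptive Monte Carlo method aims at the importance sampling parameter of least variance, and fits control variates to the resulting estimator. We bound what this second step can achieve when importance sampling is a Gaussian mean shift. For a log-concave integrand in any dimension, at least 25/36 of the variance remains. At least one quarter remains even if every odd function of the Gaussian input is allowed as a control variate. These bounds rest on an inequality, with sharp constant $3-2\sqrt2$, for the distance between the variance-minimizing and cross-entropy shifts of a log-concave integrand. For nonnegative integrands whose optimally shifted estimator has kurtosis at most $K$, the largest reduction factor from Kawai's variates is asymptotic to $\sqrt{(\pi/18)\ln K}$. Finally, an example with its optimum on the boundary of the search domain shows that the known rate $(\ln n/n)^{1/4}$ for the excess variance is exact under the prescribed learning rates. The best worst-case rate over constant learning rates is $(\ln n/n)^{1/3}$.

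*Keywords:* Importance sampling; Control variates; Log-concavity; Gaussian correlation inequality; Stochastic approximation

## 1. Introduction

Importance sampling and control variates are often combined, in the hope that each removes variance that the other leaves behind. The combination has been studied for mixture proposals [8,15], for nonparametric proposals [9], and within adaptive simulation [10,12]. In particular, Kawai [12] adds control variates to the adaptive importance sampling method of [11]. To preserve convexity, he optimizes the importance sampling parameter by itself, and then optimizes the control variates coefficient given that parameter. He proves that the estimator variance converges to the resulting value, and suggests nonlinear variates as a route to further improvement.

This paper asks how far the limit can lie below the variance of importance sampling alone, and how much faster it can be approached. We work with the Gaussian mean shift used in the experiments of [12]. The mean $\mu=\mathbb E[F(Z)]$, with $Z\sim\mathscr N(0,\mathbb I_d)$, is estimated by averaging

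$$e^{-\langle\theta,Z\rangle-\|\theta\|^2/2}F(Z+\theta)+\langle\xi,\Phi_d(Z)-\mathbb 1_d/2\rangle, \tag{1.1}$$

where $\Phi_d$ is the componentwise normal distribution function. The variance of (1.1) has the form $V(\theta)+W(\theta,\xi)-\mu^2$. The method aims at the minimizer $\theta^*$ of $V$ and the minimizer $\xi^*$ of $W(\theta^*,\cdot)$.

Our main lower bound (Section 3.1) states that for every log-concave $F$, in every dimension,

$$V(\theta^*)+W(\theta^*,\xi^*)-\mu^2\ \ge\ \frac{25}{36}\left(V(\theta^*)-\mu^2\right). \tag{1.2}$$

For these integrands, the control variates therefore shorten the limiting confidence interval by at most one sixth. Allowing arbitrary odd nonlinear variates changes only the constant. For general nonnegative integrands the gain can be large, but only if the kurtosis is very large, and we find the exact asymptotic trade-off (Section 3.2). We then determine the worst-case convergence rates under constant learning rates (Section 4). Table 1 compares these results with [12].

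**Table 1.** Earlier and present results for the Gaussian mean shift. The gain is the factor by which control variates reduce the variance at $\theta^*$.

| Quantity | In [12] | Present work |
|---|---|---|
| Gain of (1.1), log-concave $F$ | at least 1 | less than $36/25$ |
| Gain of all odd variates, log-concave $F$ | not analyzed | supremum in $[2,4]$ |
| Gain of (1.1), $F\ge0$, kurtosis at most $K$ | at least 1 | supremum $\sim\sqrt{(\pi/18)\ln K}$ |
| Excess variance, prescribed learning rates | $O((\ln n/n)^{1/4})$ | attained by an example |
| Excess variance, best constant learning rates | not determined | worst-case order $(\ln n/n)^{1/3}$ |

There are earlier signs of the effect behind (1.2). Glasserman, Heidelberger and Shahabuddin [7] observed that a drift chosen by large deviations removes the linear part of the log-payoff. In an example of Kawai [12, Appendix B.3], a perfect control variate becomes almost useless at $\theta^*$. Henderson and Pasupathy [9] optimize both techniques jointly and report modest additional gains in some examples. Chan, Glynn and Kroese [3] compare variance-minimizing and cross-entropy parameters in particular rare event models. We know of no earlier bound on the gain that holds uniformly over log-concave integrands.

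Our proof combines convexity with the Boué–Dupuis formula [1], an idea used by Chen [4] for Gaussian moment generating functions; see [6] for related comparisons of Rényi divergences. The new step is to extract a sharp inequality for barycenters. The bound for odd variates also uses the extension of Royen's Gaussian correlation inequality [17] due to Nakamura and Tsuji [14].

## 2. Problem formulation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\overline\Phi:=1-\Phi$, and $\mathbb 1_d$ for the vector of ones. Inside expectations, a function without an argument is evaluated at $Z$.

Throughout, $F:\mathbb R^d\to[0,\infty)$ satisfies $\mu>0$ and $\mathbb E[F^q]<\infty$ for some $q>4$. The moment condition is automatic if $F$ is log-concave, since $\ln F$ then has an affine majorant.

### 2.1. Estimator variance

Let $R(Z;\theta)$ denote the first term of (1.1). As in [12],

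$$V(\theta)=\mathbb E\big[e^{-\langle\theta,Z\rangle+\|\theta\|^2/2}F^2\big],\qquad W(\theta,\xi)=2\langle\xi,W_0(\theta)\rangle+\tfrac1{12}\|\xi\|^2,$$

where

$$W_0(\theta)=\mathbb E[R(Z;\theta)(\Phi_d(Z)-\mathbb 1_d/2)]=\mathbb E[F(Z)(\Phi_d(Z-\theta)-\mathbb 1_d/2)].$$

The function $\ln V(\theta)-\|\theta\|^2/2$ is convex. Hence $V$ has a unique minimizer $\theta^*$, and

$$\|\theta^*\|\le\|\nabla\ln V(0)\|=\|\mathbb E[F^2Z]\|/\mathbb E[F^2]. \tag{2.1}$$

Also, $\min_\xi W(\theta,\xi)=-12\|W_0(\theta)\|^2$ and $\xi^*=-12W_0(\theta^*)$.

Define the normalized estimator and its variance by

$$f:=R(\cdot\,;\theta^*)/\mu,\qquad v:=V(\theta^*)/\mu^2-1.$$

We assume $v>0$, since otherwise no variance is left to remove. Because $\nabla V(\theta)=-\mathbb E[R^2(Z;\theta)Z]$, we have

$$\mathbb E[f]=1,\qquad \mathbb E[f^2]=1+v,\qquad \mathbb E[f^2Z]=0. \tag{2.2}$$

If $F$ is log-concave, then so is $f$.

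### 2.2. Gain from control variates

The vector $C:=\sqrt{12}(\Phi_d(Z)-\mathbb 1_d/2)$ has orthonormal components. Put

$$\eta:=\mathbb E[fC],\qquad b:=\mathbb E[fZ]=\theta^\circ-\theta^*,$$

where $\theta^\circ:=\mathbb E[FZ]/\mu$ is the shift selected by the cross-entropy method. Let $f_e$ and $f_o$ be the even and odd parts of $f$ under $z\mapsto-z$, and put $v_e:=\operatorname{Var}(f_e)$.

Optimal control variates subtract an orthogonal projection. We consider three gains:

$$\mathscr G:=\frac{V(\theta^*)-\mu^2}{V(\theta^*)+W(\theta^*,\xi^*)-\mu^2}=\frac{v}{v-\|\eta\|^2},\qquad \mathscr G_{\rm lin}:=\frac{v}{v-\|b\|^2},\qquad \mathscr G_{\rm odd}:=\frac v{v_e}.$$

They correspond to the variates in (1.1), to the variates $\langle\xi,Z\rangle$ of [10], and to all odd square integrable functions of $Z$.

### 2.3. Stochastic approximation

We take the algorithm of [12, Section 3.1] with constant learning rates $\gamma,\epsilon>0$, fixed search domains, and no pilot run or auxiliary parameter. Let $\mathscr T\ni0,\theta^*$ and $\mathscr X\ni0,\xi^*$ be compact convex sets, and let $\Pi$ denote metric projection. Starting from $\theta_0=\xi_0=0$, with independent copies $Z_k$ of $Z$, set

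$$\begin{aligned}
\theta_k&=\Pi_{\mathscr T}\big[\theta_{k-1}-\gamma w_k(\theta_{k-1}-Z_k)\big],\qquad w_k:=e^{-\langle\theta_{k-1},Z_k\rangle+\|\theta_{k-1}\|^2/2}F^2(Z_k),\\
\xi_k&=\Pi_{\mathscr X}\big[\xi_{k-1}-\epsilon\{2F(Z_k)(\Phi_d(Z_k-\theta_{k-1})-\mathbb 1_d/2)+\xi_{k-1}/6\}\big].
\end{aligned}$$

Let $\bar\theta_k$ and $\bar\xi_k$ be the averages of iterates $0,\dots,k$. The estimate $\mu(n)$ is the average of (1.1) evaluated at $(Z_k,\bar\theta_{k-1},\bar\xi_{k-1})$ for $k=1,\dots,n$.

The excess variance is $\Delta_n(\gamma,\epsilon):=n\operatorname{Var}(\mu(n))-(V(\theta^*)+W(\theta^*,\xi^*)-\mu^2)$. By orthogonality of martingale differences,

$$\Delta_n(\gamma,\epsilon)=\frac1n\sum_{k=0}^{n-1}\mathbb E\big[V(\bar\theta_k)+W(\bar\theta_k,\bar\xi_k)\big]-V(\theta^*)-W(\theta^*,\xi^*). \tag{2.3}$$

## 3. Lower bounds for the limiting variance

The results of this section concern the point $(\theta^*,\xi^*)$ itself. They apply equally whether that point is reached by stochastic approximation or by sample average approximation. All proofs are in Appendix A.

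### 3.1. Log-concave integrands

Log-concave integrands include indicators of convex sets and the likelihoods of logistic and probit regression. In lognormal price models, they include calls on geometric averages and puts on arithmetic averages or baskets.

By (2.2), the optimal shift makes $f^2$ uncorrelated with $Z$. The first result shows that $f$ is then only weakly correlated with $Z$.

**Theorem 3.1.** *If $F$ is log-concave, then*

$$\|\theta^\circ-\theta^*\|^2\le\min\Big\{(3-2\sqrt2)\ln(1+v),\ \frac{v^2}2\ln\Big(1+\frac2v\Big)\Big\}. \tag{3.1}$$

*Both bounds are asymptotically attained by log-concave integrands. The ratio of the left side to the first bound tends to one along a sequence of growing dimension with $v\to\infty$. The ratio to the second bound tends to one along a sequence with $d=1$ and $v\to0$.*

Since $\|\theta^\circ-\theta^*\|^2/v$ is the fraction of variance removed by linear variates, that fraction vanishes both when importance sampling works well and when it works poorly. The next result covers all values of $v$ and all three families of variates.

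**Theorem 3.2.** *Let $F$ be log-concave on $\mathbb R^d$, with $d$ arbitrary.*

**(i)** $\mathscr G_{\rm lin}\le(1+\sqrt2)/2$.

**(ii)** $\mathscr G<36/25$.

**(iii)** $\mathscr G_{\rm odd}\le\min\{4,\,2+2/v\}$. *The constant $4$ cannot be replaced by any number below $2$.*

Part (iii) limits the nonlinear variates proposed in [12, Appendix B.2], as long as they change sign under the reflection $u\mapsto\mathbb 1_d-u$ of the unit hypercube. It also applies to antithetic sampling. The average of an antithetic pair has variance $\mu^2v_e$, against $\mu^2v/2$ for two independent draws. For log-concave $F$ at $\theta^*$, antithetic sampling therefore saves at most half of the function evaluations.

### 3.2. Nonnegative integrands

Without log-concavity, the condition $\mathbb E[f^2Z]=0$ can be met by a remote spike that carries little variance. Such a spike inflates the kurtosis $\kappa:=\mathbb E[(f-1)^4]/v^2$.

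**Theorem 3.3.** *Let $\Gamma(K)$ be the supremum of $\mathscr G$ over all dimensions and all nonnegative integrands as in Section 2 with $\kappa\le K$. Then $\Gamma(K)<\infty$ for every $K\ge3$, and*

$$\Gamma(K)\sim\sqrt{\frac\pi{18}\ln K},\qquad K\to\infty.$$

*Bounded integrands of one variable attain this asymptotic value.*

A large gain $g$ thus requires kurtosis at least $\exp\{(18/\pi+o(1))g^2\}$. Estimating the variance of the importance sampling estimator by its sample variance, to a fixed relative mean squared error, takes a number of samples of that order.

## 4. Convergence analysis

In the setting of Section 2.3, the learning rates $\gamma(n)$ and $\epsilon(n)$ prescribed in [12, (4.3)] are fixed multiples of $(n^{-1}\sum_{k\le n}k^{-1})^{1/2}$. For these rates, [12, Theorem 4.1] bounds the excess variance by $O((\ln n/n)^{1/4})$. The corresponding bound without control variates is $O((\ln n/n)^{1/2})$. We show that this loss in the exponent is real.

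**Theorem 4.1.** *Consider the algorithm of Section 2.3.*

**(i)** *For every $F$, $\mathscr T$, $\mathscr X$ as in Section 2 and every $\rho>0$, there is $L<\infty$ such that*

$$|\Delta_n(\gamma,\rho\gamma)|\le L\Big(\sqrt\gamma+\frac{\ln n}{n\gamma}\Big),\qquad n\ge2,\ \gamma>0.$$

**(ii)** *Let $d=1$ and $F(z)=e^{-z}\mathbb 1_{[-1/2,0]}(z)$. Then $\theta^*\in(-1/2,0)$. With $\mathscr T=[\theta^*,0]$, there is $c>0$ such that for all sufficiently large $n$ and all $\gamma,\epsilon>0$,*

$$\Delta_n(\gamma,\epsilon)\ge c\max\big\{\min(\sqrt\gamma,1),\ (\ln n/n)^{1/3}\big\}.$$

*Consequently, in this example,*

$$\Delta_n(\gamma(n),\epsilon(n))\asymp(\ln n/n)^{1/4},\qquad \inf_{\gamma,\epsilon>0}\Delta_n(\gamma,\epsilon)\asymp(\ln n/n)^{1/3}.$$

By (i), the choice $\gamma=\epsilon=(\ln n/n)^{2/3}$ achieves the cube-root rate for every integrand considered here.

The example in (ii) is bounded and log-concave, and its $V$ is strongly convex. Its optimum lies on the boundary of $\mathscr T$, which [12] allows. The projection then biases the iterates by order $\sqrt\gamma$. Since $\theta^*$ is stationary for $V$ but not for $V+W$, this bias enters the variance at first order. We do not claim this lower bound for interior optima; in smooth unconstrained problems the bias is of order $\gamma$ [5].

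## 5. Concluding remarks

For Gaussian mean shifts and log-concave integrands, optimizing the shift first leaves only a bounded factor for odd control variates to gain. Larger gains require a different target for the shift, or variates with an even part. Appendix B shows that either change can give an unbounded improvement.

The constants in Theorems 3.1 and 3.3 and the rates in Theorem 4.1 are sharp. We have not determined the best constants in Theorem 3.2. For $\mathscr G$ the best constant lies between about $1.07$ and $1.44$, and for $\mathscr G_{\rm odd}$ it lies between $2$ and $4$. The corresponding questions for other bypass distributions of [12] remain open.

## Appendix A. Proofs

Besides Prékopa's theorem that marginals of log-concave functions are log-concave [16], we use three known results.

**(F1)** *Variational formula* ([1,13]; see also the proof of [4, Lemma 1]). Let $B$ be a standard Brownian motion in $\mathbb R^d$. Let $\mathscr H$ be the Hilbert space of progressively measurable processes with $\|u\|^2:=\mathbb E\int_0^1\|u(s)\|^2ds<\infty$. Let $\varphi$ be smooth with bounded first and second derivatives, and set $J(u):=\mathbb E[\varphi(B_1+\int_0^1u(s)ds)]$. For $t>0$,

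$$-\ln\mathbb E[e^{-t\varphi}]=\min_{u\in\mathscr H}\{tJ(u)+\|u\|^2/2\}.$$

The minimum is attained at the Föllmer drift $u_t$. The vector $B_1+\int_0^1u_t(s)ds$ has density proportional to $e^{-t\varphi}$ with respect to the law of $Z$.

**(F2)** *Gaussian correlation inequality* ([14, Theorem 2.4 and Lemma 2.6]). If $g_1,g_2$ are log-concave and $\mathbb E[g_1Z]=\mathbb E[g_2Z]=0$, then $\mathbb E[g_1g_2]\ge\mathbb E[g_1]\mathbb E[g_2]$.

**(F3)** *Third moment bound* ([2]). A centered real random variable $X$ with a log-concave density satisfies $|\mathbb E[X^3]|\le2\,\mathbb E[X^2]^{3/2}$.

We also use a consequence of Jensen's inequality. If $w\ge0$, $\mathbb E[w]=1$ and $\mathbb E[we^{tX}]\le Ae^{\tau t^2/2}$ for all real $t$, then the choice $t=\mathbb E[wX]/\tau$ gives

$$\mathbb E[wX]^2\le2\tau\ln A. \tag{A.1}$$

Set $c_0:=3-2\sqrt2$, $a:=\sqrt{3/\pi}$ and $a':=\sqrt{1-a^2}$. Gaussian integration by parts gives $\mathbb E[C_iZ_i]=\sqrt{12}\,\mathbb E[\phi(Z_i)]=a$ for each coordinate $i$.

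**Lemma A.1.** *Let $g$ be log-concave with $\mathbb E[g]>0$. Define*

$$m_t:=\frac{\mathbb E[g^tZ]}{\mathbb E[g^t]},\qquad D:=\ln\frac{\mathbb E[g^2]}{\mathbb E[g]^2},\qquad H:=\frac{\mathbb E[g^2\ln g^2]}{\mathbb E[g^2]}-\ln\mathbb E[g^2].$$

*Then*

$$\|m_1-m_2/\sqrt2\|^2\le c_0D,\qquad \|m_1-m_2/2\|^2+H/2\le D. \tag{A.2}$$

Both inequalities are equalities when $\ln g$ is affine. Without the barycenter term, the second follows from [4, Theorem 1].

**Proof.** First let $g=e^{-\varphi}$, with $\varphi$ convex and as in (F1). Then $J$ is convex. Comparing $u_t$ with $u_t+s(u-u_t)$ and letting $s\downarrow0$ gives

$$J(u)\ge J(u_t)-t^{-1}\langle u_t,u-u_t\rangle,\qquad u\in\mathscr H. \tag{A.3}$$

Put $p:=u_1-u_2/2$ and $q:=u_2/2$, so that $u_2-u_1=q-p$. Adding (A.3) for $(t,u)=(1,u_2)$ and $(t,u)=(2,u_1)$ yields

$$\langle p,q\rangle\ge\|p\|^2. \tag{A.4}$$

By (F1) and (A.3) with $(t,u)=(2,u_1)$,

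$$\begin{aligned}
D&=2\big(J(u_1)-J(u_2)\big)+\|u_1\|^2-\tfrac12\|u_2\|^2\\
&\ge\|u_1\|^2-\langle u_1,u_2\rangle+\tfrac12\|u_2\|^2=\|p\|^2+\|q\|^2.
\end{aligned}\tag{A.5}$$

The linear map $u\mapsto\mathbb E\int_0^1u(s)ds$ has norm one and sends $u_t$ to $m_t$. Let $\beta:=\sqrt2-1$. Then $1-2\beta=\beta^2=c_0$ and $p-\beta q=u_1-u_2/\sqrt2$. By (A.4) and (A.5),

$$\|m_1-m_2/\sqrt2\|^2\le\|p-\beta q\|^2\le(1-2\beta)\|p\|^2+\beta^2\|q\|^2\le c_0D.$$

Next, (F1) gives $H=-2J(u_2)-\ln\mathbb E[g^2]=\|u_2\|^2/2=2\|q\|^2$. Since $\|m_1-m_2/2\|\le\|p\|$, the second inequality also follows from (A.5).

For general $g$, change $g$ on a null set so that $\varphi=-\ln g$ is lower semicontinuous, and fix an affine minorant $\ell$ of $\varphi$. For large $j$, the functions $\inf_y\{\varphi(y)+j\|\cdot-y\|\}$ are convex, $j$-Lipschitz and at least $\ell$, and they increase to $\varphi$. Convolve them with symmetric smooth probability kernels of radius $j^{-2}$. The resulting convex functions satisfy the hypothesis of (F1), remain at least $\ell$, and converge pointwise to $\varphi$. All the expectations in the lemma converge by dominated convergence. □

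**Proof of Theorem 3.1.** Apply Lemma A.1 to $f$. By (2.2), $m_1=b$, $m_2=0$ and $D=\ln(1+v)$, which gives the first bound.

By Prékopa's theorem, the function

$$x\mapsto\mathbb E[f^2(Z+x)]=e^{-\|x\|^2/2}\,\mathbb E[f^2e^{\langle x,Z\rangle}]$$

is log-concave. Its gradient vanishes at the origin, so it is maximal there. Thus, for $X=\langle\omega,Z\rangle$ with any unit vector $\omega$,

$$\mathbb E[f^2e^{tX}]\le(1+v)e^{t^2/2},\qquad \mathbb E[f^2X^2]\le1+v. \tag{A.6}$$

The second inequality follows by expanding the first at $t=0$.

Now $\mathbb E[(f-1)^2Z]=-2b$ and $(f-1)^2\le f^2+1$. Apply (A.1) with $w=(f-1)^2/v$, $A=1+2/v$, $\tau=1$ and $\omega$ parallel to $b$. This gives $4\|b\|^2/v^2\le2\ln(1+2/v)$, which is the second bound.

*Sharpness of the first bound.* Choose $\alpha\in(0,\pi/2)$ with $\cos^2\alpha=\sqrt2-1$. For $T>0$ and $(x,y)\in\mathbb R\times\mathbb R^m$, define

$$S(y):=\frac{m-\|y\|^2}{\sqrt{2m}},\qquad F(x,y):=e^{TS(y)}\,\mathbb 1\{x\sin\alpha+(S(y)-2T)\cos\alpha\ge0\}.$$

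Since $S$ is concave, $F$ is log-concave. Write $Z=(X,Y)$. By symmetry, $\mathbb E[FY]=\mathbb E[F^2Y]=0$.

As $m\to\infty$, $S(Y)$ converges in law to a standard normal variable. For $t\ge0$ we have $\mathbb E[e^{tS(Y)}]\le e^{t^2/2}$, which provides uniform integrability. Hence

$$\begin{aligned}
\mathbb E[F]&\to e^{T^2/2}\,\overline\Phi(T\cos\alpha),&\quad \mathbb E[FX]&\to e^{T^2/2}\phi(T\cos\alpha)\sin\alpha,\\
\mathbb E[F^2]&\to e^{2T^2}/2,&\quad \mathbb E[F^2X]&\to e^{2T^2}\phi(0)\sin\alpha.
\end{aligned}$$

Take $m=m(T)$ sufficiently large. Then (2.1) gives $\|\theta^*\|\le1$, and the inequality $\phi(t)>t\overline\Phi(t)$ gives $\|\theta^\circ\|\ge T\sin\alpha\cos\alpha$. Moreover,

$$\ln(1+v)\le\ln(V(0)/\mu^2)\le(1+\cos^2\alpha)T^2+O(\ln T).$$

Therefore

$$\liminf_{T\to\infty}\frac{\|b\|^2}{\ln(1+v)}\ge\frac{\sin^2\alpha\cos^2\alpha}{1+\cos^2\alpha}=c_0.$$

Since $\|b\|\to\infty$, (3.1) also shows that $v\to\infty$.

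*Sharpness of the second bound.* Let $F=\mathbb 1_{[-M,\infty)}$ and $\varepsilon:=\overline\Phi(M)$, with $M\to\infty$. Here $\mu=1-\varepsilon$, $\theta^\circ=\phi(M)/\Phi(M)$ and $V(\theta)=e^{\theta^2}\Phi(M-\theta)$.

By (2.1), $|\theta^*|\le\theta^\circ$, so $M\theta^*\to0$ and $(\theta^*)^2=o(\varepsilon)$. The stationarity equation $2\theta^*=\phi(M-\theta^*)/\Phi(M-\theta^*)$ then gives $\theta^*\sim\phi(M)/2$. It follows that $v\sim\varepsilon$ and

$$b^2\sim\phi(M)^2/4\sim M^2\varepsilon^2/4\sim\tfrac12v^2\ln(1+2/v).\qquad\square$$

**Proof of Theorem 3.2.** **(i)** By (3.1), $\|b\|^2\le c_0v$, and $(1-c_0)^{-1}=(1+\sqrt2)/2$.

**(ii)** The $2d$ functions $Z_i$ and $(C_i-aZ_i)/a'$ are odd and orthonormal. Since $\mathbb E[f_o^2]=v-v_e$, Bessel's inequality gives

$$\|\eta\|\le a\|b\|+a'\sqrt{v-v_e-\|b\|^2}. \tag{A.7}$$

We next bound $v_e$ from below. Let $X=\langle\omega,Z\rangle$, where $\omega$ is a unit vector with $\langle\omega,b\rangle=\|b\|$. By (2.2) and parity, $\mathbb E[f_ef_oX]=0$. Hence $\|b\|=\mathbb E[(1-f_e)f_oX]$.

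Nonnegativity gives $|f_o|\le f_e$, so $\mathbb E[f_o^2X^2]\le\frac12\mathbb E[f^2X^2]$. The Cauchy–Schwarz inequality and (A.6) now yield

$$\|b\|^2\le v_e(1+v)/2. \tag{A.8}$$

Write $\|b\|^2=c_0vx^2$ with $x\ge0$. Since $\ln(1+v)\le v/\sqrt{1+v}$, (3.1) gives $x^4\le1/(1+v)$. Thus $x\le1$, and (A.8) gives $v_e/v\ge2c_0x^6$. By (A.7),

$$\|\eta\|/\sqrt v\le\chi(x):=a\sqrt{c_0}\,x+a'\sqrt{1-c_0x^2-2c_0x^6}.$$

The function $\chi$ is concave on $[0,1]$, and

$$\chi'(1)=a\sqrt{c_0}-\frac{7a'c_0}{\sqrt{1-3c_0}}>0.404-0.367>0.$$

Hence $\chi(x)\le\chi(1)<0.40478+0.14790<\sqrt{11}/6$. So $\|\eta\|^2<11v/36$, as required.

**(iii)** Let $\Lambda(\lambda):=\ln\mathbb E[fe^{\langle\lambda,Z\rangle}]$. By (2.2), the set $\{f>0\}$ has positive measure on both sides of every hyperplane through the origin. The convex function $\Lambda$ therefore tends to infinity along every ray, and has a minimizer $\lambda_0$.

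The functions $g(z):=f(z)e^{\langle\lambda_0,z\rangle}$ and $g(-z)$ satisfy the hypotheses of (F2). Thus

$$1+2v_e-v=\mathbb E[f(Z)f(-Z)]=\mathbb E[g(Z)g(-Z)]\ge e^{2\Lambda(\lambda_0)}. \tag{A.9}$$

Let $\widetilde{\mathbb E}$ denote expectation with weight $f^2/(1+v)$, and let $D$ and $H$ be the quantities of Lemma A.1 for $f$. Then $\widetilde{\mathbb E}[Z]=0$ and $\widetilde{\mathbb E}[\ln f]=(H+D)/2$. Jensen's inequality and (A.2) give

$$2\Lambda(\lambda_0)=2D+2\ln\widetilde{\mathbb E}\big[f^{-1}e^{\langle\lambda_0,Z\rangle}\big]\ge D-H\ge2\|b\|^2-D.$$

Consequently,

$$e^{2\Lambda(\lambda_0)}\ge\frac{1+2\|b\|^2}{1+v}. \tag{A.10}$$

Together, (A.9) and (A.10) give $2v_e\ge v^2/(1+v)$, that is, $\mathscr G_{\rm odd}\le2+2/v$.

Now suppose, for a contradiction, that $v_e<v/4$. By (A.9) and (A.10),

$$e^{2\Lambda(\lambda_0)}<1-v/2,\qquad \|b\|^2<v(1-v)/4. \tag{A.11}$$

In particular, $\lambda_0\ne0$ and $v<1$. Put $\omega:=\lambda_0/\|\lambda_0\|$, $X:=\langle\omega,Z\rangle$, $\psi(t):=\Lambda(t\omega)$ and $\sigma^2:=\psi''(0)$. We have $|\psi'(0)|\le\|b\|$ and

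$$\mathbb E[fX^2]=1+\mathbb E[(f_e-1)(X^2-1)]\ge1-\sqrt{2v_e}.$$

Therefore

$$\sigma^2>1-\sqrt{v/2}-\frac{v(1-v)}4=\frac34(1-v)+\Big(\frac12-\sqrt{v/2}\Big)^2+\frac{v^2}4.$$

It follows that $r:=|\psi'(0)|/\sigma$ satisfies $r^2<v/3<1$.

Under the probability measure with weight proportional to $fe^{tX}$, the variable $X$ has a log-concave density. By (F3), $|\psi'''|\le2(\psi'')^{3/2}$, so $(\psi'')^{-1/2}$ is 1-Lipschitz. Hence $\psi''(t)\ge\sigma^2/(1+\sigma t)^2$ for $t\ge0$. Integrating twice and then minimizing over $t$ gives

$$\psi(t)\ge(1-r)\sigma t-\ln(1+\sigma t)\ge r+\ln(1-r).$$

The derivative of $e^{2r}(1-r)^2$ is $-2r(1-r)e^{2r}$, which is at least $-er$. We conclude that

$$e^{2\Lambda(\lambda_0)}\ge e^{2r}(1-r)^2\ge1-\frac e2r^2>1-\frac v2,$$

contradicting (A.11). Thus $\mathscr G_{\rm odd}\le4$.

Finally, take $F=\mathbb 1_{[-M,\infty)}$ as in the preceding proof. Then

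$$1+2v_e-v=\mu^{-2}e^{-(\theta^*)^2}\big(1-2\overline\Phi(M+\theta^*)\big)=1+o(\varepsilon).$$

Since $v\sim\varepsilon$, we obtain $\mathscr G_{\rm odd}\to2$. □

**Proof of Theorem 3.3.** *Upper bound.* Let $K\ge3$ and $\kappa\le K$. We may assume $s:=\|\eta\|>0$. Put $Y:=\langle\eta,C\rangle/s$ and $X:=\langle\eta,Z\rangle/s$, and write

$$f=1+sY+h,\qquad \delta:=\mathbb E[h^2]=v-s^2.$$

We have $\mathbb E[XY]=a$, $\mathbb E[XY^2]=0$ and $\mathbb E[Y^4]\le3$. Expanding $\mathbb E[f^2X]=0$ and applying the Cauchy–Schwarz inequality gives

$$2as\le2(1+\sqrt3s)\sqrt\delta+|\mathbb E[h^2X]|.$$

In particular, $\delta>0$. Also, $\delta=v/\mathscr G=s^2/(\mathscr G-1)$.

Minkowski's inequality gives $\mathbb E[h^4]\le(K^{1/4}+3^{1/4})^4v^2\le16Kv^2$. Since $\mathbb E[h^2e^{tX}]\le\mathbb E[h^4]^{1/2}e^{t^2}$, we can apply (A.1) with $w=h^2/\delta$, $A=4\sqrt K\,\mathscr G$ and $\tau=2$. After division by $s$, the preceding display becomes

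$$2a\le\frac{2(1+\sqrt3s)}{\sqrt{\mathscr G-1}}+\frac{s\sqrt{2\ln(16K\mathscr G^2)}}{\mathscr G-1}. \tag{A.12}$$

We now bound $s$ using $f\ge0$. The variable $Y$ is a sum of independent centered uniform variables, so it is symmetric and unimodal. By Khinchine's representation it has the law of $TU$, where $U$ is uniform on $(-1,1)$, $T>0$ is independent of $U$, and $\mathbb E[T^2]=3$.

For $t>0$ we have $\mathbb E[(Y-t)_+^2]=\mathbb E[(T-t)_+^3/(6T)]$. By Hölder's inequality,

$$(3-t^2)_+\le2\,\mathbb E[(T-t)_+T]\le2\cdot3^{2/3}\,\mathbb E[(T-t)_+^3/T]^{1/3}.$$

Since $h\ge-1-sY$ and $Y$ is symmetric, taking $t=1/s$ gives

$$\frac1{\mathscr G-1}=\frac\delta{s^2}\ge\mathbb E[(Y-1/s)_+^2]\ge\frac{(3-s^{-2})_+^3}{432}.$$

Hence $s\le3^{-1/2}+o(1)$ as $\mathscr G\to\infty$, uniformly in $d$ and $F$. By (A.12), for each $\varepsilon>0$ there is a threshold, depending only on $\varepsilon$, above which

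$$\mathscr G\le(1+\varepsilon)\sqrt{(\pi/18)\ln(16K\mathscr G^2)}.$$

This proves both the finiteness of $\Gamma(K)$ and the asymptotic upper bound.

*Lower bound.* Let $d=1$. Set $F=2\Phi$ on $[-M,\infty)$ and $F=A$ on $(-\infty,-M)$, where $A>0$ is defined by

$$A^2\phi(M)=\mathbb E[4\Phi(Z)^2Z\,\mathbb 1\{Z\ge-M\}].$$

Then $\mathbb E[F^2Z]=0$, so $\theta^*=0$. As $M\to\infty$, the right side tends to $2/\sqrt\pi$. The difference $g:=F-2\Phi$ therefore satisfies

$$\mathbb E[g^2]\sim A^2\overline\Phi(M)\sim\frac2{\sqrt\pi M},\qquad \mathbb E[|g|]^2\le\overline\Phi(M)\,\mathbb E[g^2].$$

Thus $\operatorname{Var}(F)\to1/3$. The function $2\Phi$ lies in the span of the bounded functions $1$ and $C$, so the variance left by the control variate is asymptotic to $\mathbb E[g^2]$. Hence $\mathscr G\sim\sqrt\pi M/6$.

Also, $\kappa\sim9A^4\overline\Phi(M)$, so $\ln\kappa\sim M^2/2$. Take $M=(1-\varepsilon)\sqrt{2\ln K}$, let $K\to\infty$, and then let $\varepsilon\downarrow0$. □

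**Proof of Theorem 4.1.** Below, $c$ and $L$ denote positive constants that do not depend on $k$, $n$ or $\gamma$, and may change from line to line.

**(i)** We use the standard mean square recursion for projected stochastic gradients. By Hölder's inequality, both stochastic gradients have bounded second moments on $\mathscr T\times\mathscr X$. Moreover, $\operatorname{Hess}V\succeq V(\theta^*)\mathbb I_d$, and $W_0$ is Lipschitz. The gradient in $\xi$ has conditional mean

$$(\xi_{k-1}-\xi^*)/6+2\big(W_0(\theta_{k-1})-W_0(\theta^*)\big).$$

Put $A_k:=\mathbb E\|\theta_k-\theta^*\|^2$ and $B_k:=\mathbb E\|\xi_k-\xi^*\|^2$. Nonexpansiveness of the projections and Young's inequality give

$$A_k\le(1-2V(\theta^*)\gamma)A_{k-1}+L\gamma^2,\qquad B_k\le(1-\rho\gamma/6)B_{k-1}+L\gamma A_{k-1}+L\gamma^2.$$

For a large constant $N$, the sum $S_k:=NA_k+B_k$ satisfies $S_k\le(1-c\gamma)S_{k-1}+L\gamma^2$. For small $\gamma$, it follows that

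$$\mathbb E\big[\|\theta_k-\theta^*\|+\|\xi_k-\xi^*\|\big]\le L(e^{-c\gamma k}+\sqrt\gamma).$$

Since $V+W$ is Lipschitz on $\mathscr T\times\mathscr X$, (2.3) gives

$$|\Delta_n|\le\frac Ln\sum_{k=1}^n\frac1k\sum_{l=0}^{k-1}(e^{-c\gamma l}+\sqrt\gamma)\le L\Big(\frac{\ln n}{n\gamma}+\sqrt\gamma\Big).$$

When $\gamma$ is bounded away from zero, the claim follows from the boundedness of $V+W$ on $\mathscr T\times\mathscr X$.

**(ii)** Since $F$ is supported on $[-1/2,0]$, we have $V'(-1/2)<0<V'(0)$. Hence $\ell:=-\theta^*\in(0,1/2)$. We will use that an interval of length $1/2$ has Gaussian measure less than $1/5$.

*Step 1: the variance grows linearly to the right of $\theta^*$.* On its support, which lies in $[-1/2,1/2]$, $f(z)$ is proportional to $e^{-(1-\ell)z}$. The function

$$Q(z):=e^{(1-\ell)z}\int_0^1\phi(tz)\,dt$$

has logarithmic derivative at least $1-\ell-|z|>0$ on that interval. Since $\Phi(z)-1/2=z\int_0^1\phi(tz)dt$, (2.2) shows that $W_0(\theta^*)$ is a positive multiple of

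$$\mathbb E[f^2ZQ(Z)]=\mathbb E[f^2Z(Q(Z)-Q(0))]>0.$$

Let $\theta=\theta^*+x\in\mathscr T$ and $y:=W_0(\theta^*)-W_0(\theta)$. Since $W_0'(\theta)=-\mathbb E[F\phi(Z-\theta)]$, we have $cx\le y\le\mu x/\sqrt{2\pi}$. The Cauchy–Schwarz inequality gives $\mu^2\le V(\theta^*)/5$, so

$$12y^2\le V(\theta^*)x^2/2\le V(\theta)-V(\theta^*).$$

Consequently, for every $\xi$,

$$V(\theta)+W(\theta,\xi)-V(\theta^*)-W(\theta^*,\xi^*)\ge V(\theta)-V(\theta^*)+24W_0(\theta^*)y-12y^2\ge cx.$$

Put $x_k:=\theta_k-\theta^*\in[0,\ell]$, so that $x_0=\ell$. By (2.3), uniformly in $\epsilon$,

$$\Delta_n(\gamma,\epsilon)\ge\frac cn\sum_{k=1}^n\frac1k\sum_{l=0}^{k-1}\mathbb E[x_l]. \tag{A.13}$$

*Step 2: large learning rates.* We have $1\le w_k\le e^{9/8}<4$ when $Z_k\in[-1/2,0]$, and $w_k=0$ otherwise. Let $\gamma>1/4$. If $x_{k-1}\ge\ell/4$, then $x_k=x_{k-1}$ with conditional probability at least $4/5$. If $x_{k-1}<\ell/4$, then $Z_k\in[-\ell/2,0]$ implies $x_k\ge\ell/16$. Thus $\mathbb E[x_k]\ge c$ for all $k$, and $\Delta_n\ge c$.

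*Step 3: small learning rates.* Let $\gamma\le1/4$. Before projection, the new iterate is either $\theta_{k-1}$ or a convex combination of $\theta_{k-1}$ and $Z_k\le0$. The projection can therefore only increase it.

On $\mathscr T$ we have $V''\le\frac54\cdot4\cdot\frac15=1$, so $V'(\theta_{k-1})\le x_{k-1}$. Hence

$$x_k\ge(1-\gamma)x_{k-1}+\gamma\zeta_k,\qquad \zeta_k:=V'(\theta_{k-1})-w_k(\theta_{k-1}-Z_k).$$

The $\zeta_k$ are uniformly bounded martingale differences. Their conditional variance is a positive continuous function of $\theta_{k-1}\in\mathscr T$, so it is bounded away from zero. Iterating gives

$$x_k\ge\ell(1-\gamma)^k+M_k,\qquad M_k:=\gamma\sum_{j=1}^k(1-\gamma)^{k-j}\zeta_j.$$

Let $s_k^2:=\gamma^2\sum_{j=0}^{k-1}(1-\gamma)^{2j}$. Then $\mathbb E[M_k^2]\ge cs_k^2$, and the Azuma–Hoeffding inequality gives $\mathbb E[M_k^4]\le Ls_k^4$. By Hölder's inequality, $\mathbb E|M_k|\ge cs_k$. Since $x_k\ge0$ and $\mathbb E[M_k]=0$,

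$$\mathbb E[x_k]\ge\max\big\{\ell(1-\gamma)^k,\ \tfrac12\mathbb E|M_k|\big\}.$$

For each $k$, either $(1-\gamma)^k\ge1/2$ or $s_k^2\ge3\gamma/8$. In both cases $\mathbb E[x_k]\ge c\sqrt\gamma$, and (A.13) gives $\Delta_n\ge c\sqrt\gamma$.

This proves the lower bound when $\gamma\ge\gamma_n:=(\ln n/n)^{2/3}$. If $\gamma<\gamma_n$, use $\mathbb E[x_l]\ge\ell(1-\gamma_n)^l$ in (A.13). For large $n$, this gives

$$\Delta_n\ge\frac c{n\gamma_n}\sum_{1/\gamma_n\le k\le n}\frac1k\ge\frac{c\ln n}{n\gamma_n}=c\Big(\frac{\ln n}n\Big)^{1/3}.$$

The matching upper bounds follow from (i), because $\epsilon(n)/\gamma(n)$ is constant and we may take $\gamma=\epsilon=\gamma_n$ in the infimum. □

## Appendix B. Technical notes

### B.1. Why the hypotheses are needed

*The shift must be $\theta^*$.* The integrand $F=\Phi$ is log-concave, yet (1.1) has zero variance at $(\theta,\xi)=(0,-1)$, as noted in [12, Appendix B.3]. So (1.2) does not extend to the joint minimum over $(\theta,\xi)$.

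*Even variates escape the bound.* For $F(z)=e^{-\varepsilon z^2}$ we have $\theta^*=0$ and $f=1-\varepsilon(z^2-1)+O(\varepsilon^2)$ in $L^2$. The gain from the variate $Z^2-1$ tends to infinity as $\varepsilon\downarrow0$.

*Signed integrands escape the bound.* For $F=2\Phi-1$, the function $F^2$ is even, so $\theta^*=0$. The variate in (1.1) then removes all the variance.

### B.2. Numerical comparisons

For $F=\mathbb 1_{[0,\infty)}$, direct integration gives

$$V(\theta)=e^{\theta^2}\,\overline\Phi(\theta),\qquad W_0(\theta)=\tfrac14-\tfrac12\Phi(\theta/\sqrt2)^2.$$

Numerically, $\theta^*\approx0.612$, $V(\theta^*)-\mu^2\approx0.143$ and $W(\theta^*,\xi^*)\approx-0.0089$. This gives the value $\mathscr G\approx1.07$ quoted in Section 5.

Table 3 of [12] reports variance ratios of up to about $1.6$ from adding control variates. These do not conflict with Theorem 3.2. They are measured at finite budgets, and the arithmetic Asian call used there is not log-concave.
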